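# Multiplier rules without sections for convexlike inclusion constraints of weak\* closed or pseudo-Lipschitz type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Fritz John and Kuhn–Tucker conditions for the problem $\min F(x,u)$, s.t. $G(x,u)\cap(-M)\ne\emptyset$, $0\in P(x,u)$. The data are convexlike in $u$, and $F,G$ satisfy one-sided differentiability and semicontinuity conditions. No sections of $P$ are required, and finite codimension is replaced by a Baire category condition. In dual Banach spaces, weak\* closedness and uniform inner approximations of $P$ at the minimizer suffice. In arbitrary Banach spaces we use uniform tangent sets and pseudo-Lipschitz continuity at the compared values, with a closedness condition when the parameter enters the category condition.

*Key words and phrases.* Multiplier rule, convexlikeness, Lusternik theorem, weak\* closed graph, uniform tangent set.

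## 1. Introduction

The state and the control of a system call for different assumptions. The extremal principle of Ioffe and Tihomirov [10] reflects this by asking for smoothness in one variable and convexity in the other. Khanh and Luu [11] carried the principle over to the problem

$$(\tilde P)\qquad \min F(x,u),\qquad G(x,u)\cap(-M)\neq\emptyset,\qquad 0\in P(x,u).$$

Here $X,Y,Z,W$ are real Banach spaces, $U$ is a set, and $F,G,P$ are multifunctions from $X\times U$ to $Y,Z,W$. The convex cones $K\subset Y$ and $M\subset Z$ contain $0$ and have interior points. Theorem 1 of [11] needs continuously differentiable sections of the maps $P(\cdot,u)$ and a derivative whose range has finite codimension. Its authors ask for a set-valued Lusternik theorem that would remove the sections.

Related work follows two lines. Infinite-dimensional constraints are treated for nonsmooth maps by Ioffe [9] and Páles [14], and through coderivatives by Zheng and Ng [17]. They are also treated through uniform tangent sets by Krastanov and Ribarska [12] (see also [3]), and through variations by Liu, Lü, Zhang and Zhang [13]. These results use first-order information at points *near* the minimizer. The fixed point methods of Halkin [8] and Sussmann [16] use such information only *at* the minimizer, but concern finite-dimensional equality constraints.

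This note removes both restrictions of [11]. Its main contribution is case (A) of Theorem 1 below. For weak\* closed problems in dual spaces, it allows infinite codimension without Lipschitz continuity, or even lower semicontinuity, away from the minimizer. Case (B) is closer to [12]. It allows nonsmooth closed graphs for $P(\cdot,u_0)$ and contains Theorem 1 of [11], read as in Remark 1.

Fix a feasible pair $(x_0,u_0)$, $f_0\in F(x_0,u_0)$ and $g_0\in G(x_0,u_0)\cap(-M)$. We call $(x_0,u_0;f_0)$ a *local weak minimum* if $F(x,u)\cap(f_0-\operatorname{int}K)=\emptyset$ for all feasible $(x,u)$ with $x$ near $x_0$. Let $K^*,M^*$ be the dual cones, and put $M_0^*=\{\mu\in M^*:\langle\mu,g_0\rangle=0\}$.

Products carry the maximum norm, $B_X$ is the closed unit ball, and $\pi:X\times W\to W$ is the projection. A *(closed) convex process* is a multifunction whose graph is a (closed) convex cone containing $0$. Put
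$$V=Y\times Z,\quad C=K\times M,\quad E(x,u)=F(x,u)\times G(x,u),\quad h_0=(f_0,g_0).$$
Write $a\le b$ if $b-a\in C$. Fix $e=(e_Y,e_Z)$ with $e+B_V\subset C$, so that $a\le\|a\|e$ for all $a\in V$. Set
$$\Phi(x)=\bigcup_{u\in U}(E(x,u)+C)\times P(x,u),\qquad \Omega_h(x)=\{w:(h,w)\in\Phi(x)\}.$$
Then $(F,G,P)(x,\cdot)$ is $K\times M\times\{0\}$-convexlike exactly when $\Phi(x)$ is convex.

We compare the minimizer with a family $(u_j,h_j,q_j)_{j\in J}$, where $h_j=(f_j,g_j)\in E(x_0,u_j)$ and $q_j\in P(x_0,u_j)$. The family may consist of all such triples. For $I\subset J$, let $\Lambda(I)$ be the set of nonnegative families $\alpha=(\alpha_j)$ with finite support in $I$. Put
$$|\alpha|=\sum\alpha_j,\quad q(\alpha)=\sum\alpha_jq_j,\quad \Delta(\alpha)=\sum\alpha_j(h_j-h_0),\quad Q=q(\Lambda(J)).$$

**Definition 1.** The *lower Dini derivative* $D^-E(v)$ consists of those $y\in V$ such that, for every $\varepsilon>0$, there is $\delta>0$ with
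$$h_0+t(y+\varepsilon e)\in E(x_0+tv',u_0)+C\quad\text{for }0<t<\delta,\ \|v'-v\|<\delta.$$

**Definition 2.** Let $\Sigma\subset X\times W$ be closed and $(x_0,q)\in\Sigma$.

(a) A bounded set $S$ is *uniformly tangent* to $\Sigma$ at $(x_0,q)$ [12, 3] if
$$\sup_{\zeta\in S}t^{-1}d(\sigma+t\zeta,\Sigma)\to0\quad\text{as }t\to0^+,\ \sigma\to(x_0,q),\ \sigma\in\Sigma.$$

(b) $\Sigma$ is *pseudo-Lipschitz* at $(x_0,q)$, with constant $\ell>0$, if the following holds. Whenever $(x,p)\in\Sigma$ and $\|x-x_0\|,\|x'-x_0\|,\|p-q\|\le1/\ell$, there is $p'$ with $(x',p')\in\Sigma$ and $\|p'-p\|\le\ell\|x'-x\|$.

The Clarke tangent cone consists of the $\zeta$ for which $\{\zeta\}$ is uniformly tangent. Its compact subsets are uniformly tangent, because the quotient in (a) is $1$-Lipschitz in $\zeta$. Positive multiples of uniformly tangent sets are uniformly tangent. So are sums, as one sees by taking two steps in succession.

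The next notion takes the place of sections.

**Definition 3.** Let $T\subset X\times W$ be a convex cone. Consider bounded convex sets $S_1\subset S_2\subset\dots\subset T$ containing $0$, and possibly empty sets $J_1\subset J_2\subset\dots\subset J$. Let $R_0$ be the convex cone generated by all $\pi S_n$ and all $q_j$ with $j\in\bigcup J_n$. We call $T$ a *model* if these sequences can be chosen so that

**(Q)** $R_0+H$ is nonmeager in $W$ for some compact set $H$,

and one of the following two groups of conditions holds.

*Case (A).*

- (A1) $X$ and $W$ are dual Banach spaces.
- (A2) For some $r>0$ and all $h\in h_0+rB_V$, the set $\{(x,w):\|x-x_0\|\le r,\ \|w\|\le r,\ w\in\Omega_h(x)\}$ is weak\* closed.
- (A3) For every polytope $\Pi\subset T$ and every $n$, $d(tw,P(x_0+tv,u_0))=o(t)$ as $t\to0^+$, uniformly in $(v,w)\in\Pi+nS_n$.
- (A4) For every $j\in J$, $d(q_j,P(x,u_j))\to0$ as $x\to x_0$ in norm. The convergence is uniform on each $J_n$.

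*Case (B).*

- (B1) $T$ is the Clarke tangent cone at $(x_0,0)$ to a closed set $\Sigma\subset\operatorname{gr}P(\cdot,u_0)$, and every $S_n$ is uniformly tangent to $\Sigma$ there.
- (B2) For every $j\in J$, some closed set $\Sigma_j\subset\operatorname{gr}P(\cdot,u_j)$ is pseudo-Lipschitz at $(x_0,q_j)$.
- (B3) Either all $J_n$ are empty, or $\Omega_h(x)$ is closed for all $(x,h)$ near $(x_0,h_0)$.

By Baire's theorem, (Q) holds if $R_0+W_0=W$ for a finite-dimensional subspace $W_0$. In particular it is automatic when $\dim W<\infty$.

## 2. Necessary optimality conditions

**Theorem 1.** *Let $\mathcal E:X\rightsquigarrow V$ be a convex process and $\mathcal P:X\rightsquigarrow W$ a closed convex process. Assume that*

*(i) every point of $\operatorname{gr}\mathcal P$ lies in a model $T$ with $\pi T=\mathcal P(X)$ (for instance, $\operatorname{gr}\mathcal P$ is itself a model);*

*(ii) for some $\kappa\ge0$, $\ \mathcal E(v)+\kappa\|v'-v\|e\subset D^-E(v')$ for all $v,v'\in X$;*

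*(iii) for every $j\in J$ and $\varepsilon>0$, $\ h_j+\varepsilon e\in E(x,u_j)+C$ for all $x$ near $x_0$;*

*(iv) $\Phi(x)$ is convex for all $x$ near $x_0$.*

*If $(x_0,u_0;f_0)$ is a local weak minimum of $(\tilde P)$, then some nonzero $(\lambda,\mu,\nu)\in K^*\times M_0^*\times W^*$ satisfies*
$$\langle(\lambda,\mu),y\rangle+\langle\nu,w\rangle\ge0\qquad(v\in X,\ y\in\mathcal E(v),\ w\in\mathcal P(v)),\tag{1}$$
$$\langle\lambda,f_j-f_0\rangle+\langle\mu,g_j-g_0\rangle+\langle\nu,q_j\rangle\ge0\qquad(j\in J).\tag{2}$$
*If $R:=\mathcal P(X)+Q$ is dense in $W$, one can take $(\lambda,\mu)\ne0$.*

The proof uses two lemmas. The first combines the category argument of the Robinson–Ursescu theorem with Rådström's cancellation rule.

**Lemma 1.** *Let $T,S_n,J_n$ be as in Definition 3, assuming only (Q), and let $\pi T+Q$ be dense. Then there are integers $n,N$, a polytope $\Pi\subset T$ containing $0$, and a finite set $J'\subset J$ such that, with $S=\Pi+nS_n$ and $I=J_n\cup J'$,*
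$$2B_W\subset\operatorname{cl}\{w'+q(\beta):(v',w')\in S,\ \beta\in\Lambda(I),\ |\beta|\le N\}.\tag{3}$$

*Proof.* The convex sets $D_m=m\pi S_m+\{q(\beta):\beta\in\Lambda(J_m),|\beta|\le m\}$ have union $R_0$. By (Q), one of the closed sets $H+\operatorname{cl}D_m$ contains a ball $w_0+3\rho B_W$, $\rho>0$. By compactness and density, there are $b_1,\dots,b_s\in\pi T+Q$ with $H-w_0\subset\{b_1,\dots,b_s\}+\rho B_W$. Hence
$$3\rho B_W\subset D+\rho B_W,\qquad D:=\operatorname{cl}(\operatorname{conv}\{b_i\}+D_m).$$
Comparing support functions gives $2\rho B_W\subset D$.

Write $b_i=w_i+q(\beta^i)$ with $(v_i,w_i)\in T$, and take an integer $k\ge1/\rho$. Then (3) holds with $n=km$, $\Pi=k\operatorname{conv}\{0,(v_1,w_1),\dots,(v_s,w_s)\}$, $J'=\bigcup\operatorname{supp}\beta^i$ and $N$ large. □

The second lemma is a Lusternik theorem for multifunctions. In case (B) we follow the Lusternik–Graves iteration. In case (A) we follow the old idea of obtaining openness from a fixed point [15, 8]. We use the Kakutani–Fan–Glicksberg theorem [7]: a multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

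**Lemma 2.** *Assume (iii) and (iv), and let $T$ be a model with $\pi T+Q$ dense. There is $c\ge1$ with the following property. Let $(v,w)\in T$, $\alpha\in\Lambda(J)$, $y\in V$ and $0<\varepsilon\le1$ satisfy $\|w+q(\alpha)\|<\varepsilon$. Suppose that, for all small $t>0$,*
$$h_0+ty\in E(x_0+tv',u_0)+C\quad\text{whenever }\|v'-v\|\le c\varepsilon.\tag{4}$$
*Then for all small $t>0$ there is $x_t$ with $\|x_t-x_0-tv\|\le c\varepsilon t$ and*
$$0\in\Omega_{h(t)}(x_t),\qquad h(t):=h_0+t\big(y+\Delta(\alpha)+c\varepsilon e\big).$$

*Proof.* Let $x_0=0$. Keep in $J_n$ only those $j$ for which $\|q_j\|\le n$ and $h_0+ne\in E(x,u_j)+C$ whenever $\|x\|\le1/n$. In case (B), require also that $\Sigma_j$ be pseudo-Lipschitz with constant $n$. The new sets increase and, by (iii) and (B2), have the same union. Thus Definition 3 remains satisfied.

Take $S,I,N$ from Lemma 1. Enlarge $N$ so that $S\subset NB_{X\times W}$ and
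$$h_0+Ne\in E(x,u_j)+C\qquad(j\in I,\ \|x\|\le1/N).\tag{5}$$
Put $c=2N^2+2N+3$, and let $v,w,\alpha,y,\varepsilon$ be as in the statement.

*Step 1: convex combinations.* We claim that the following holds for all small $t$. If
$$\|x-tv\|\le c\varepsilon t,\qquad\beta\in\Lambda(I),\quad|\beta|\le2N,\qquad\gamma=t(\alpha+\varepsilon\beta),$$
and if $p\in P(x,u_0)$ and $p_j\in P(x,u_j)$ for $j\in\operatorname{supp}\gamma$, then
$$(1-|\gamma|)p+\sum\gamma_jp_j\in\Omega_{h(t)}(x).\tag{6}$$

Choose $\eta>0$ with $\eta|\alpha|\le\varepsilon$. By (4), (iii) and (5), $\Phi(x)$ contains the points
$$(h_0+ty,p),\qquad(h_j+\eta e,p_j)\ \ (j\in\operatorname{supp}\alpha),\qquad(h_0+Ne,p_j)\ \ (j\in\operatorname{supp}\beta).$$
Give them the weights $1-|\gamma|$, $t\alpha_j$ and $t\varepsilon\beta_j$. The first component of this convex combination is
$$h_0+t\big(y+\Delta(\alpha)+(\eta|\alpha|+\varepsilon N|\beta|)e-|\gamma|y\big).$$
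It is $\le h(t)$ once $t(|\alpha|+2N)\|y\|\le\varepsilon$. Now (iv) gives (6).

*Step 2: case (A).* Consider the bounded convex set
$$L=\{(v+\varepsilon v',\ w+q(\alpha)+\varepsilon(w'+q(\beta))):(v',w')\in S,\ \beta\in\Lambda(I),\ |\beta|\le N\}.$$
Its weak\* closure $\bar L$ is weak\* compact. So $\pi\bar L$ is norm closed, and (3) gives
$$\pi\bar L\supset w+q(\alpha)+2\varepsilon B_W\supset\varepsilon B_W.\tag{7}$$

Let $(a,b)\in L$ be represented as above. Since $\varepsilon S\subset S$, condition (A3) for the polytope $(v,w)+\Pi$ gives $p\in P(ta,u_0)$ with $p=t(w+\varepsilon w')+o(t)$. Condition (A4) gives $p_j\in P(ta,u_j)$ with $p_j=q_j+o(1)$ for $j\in I\cup\operatorname{supp}\alpha$. These estimates are uniform in $v',w'$ and $j$. The left side of (6) is therefore $tb+o(t)$, uniformly on $L$.

Fix $t$ so small that this error has norm at most $\varepsilon t$, and that (A2) and (iv) apply at all points below. By (A2), the set
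$$\Gamma=\{(a,b,\xi)\in\bar L\times\varepsilon B_W:\ t(b+\xi)\in\Omega_{h(t)}(ta)\}$$
is weak\* compact. Its projection to $\bar L$ is compact and contains $L$, so it equals $\bar L$. Define a multifunction of $\bar L\times\varepsilon B_W$ into itself by
$$(a,b,\xi)\mapsto\{(a',b')\in\bar L:b'=-\xi\}\times\{\xi':(a,b,\xi')\in\Gamma\}.$$
Its graph is weak\* closed. Its values are convex by (iv), and nonempty by (7) and the projection property. At a fixed point $b+\xi=0$, so $0\in\Omega_{h(t)}(ta)$. Since balls are weak\* closed, $\|a-v\|\le N\varepsilon$. Take $x_t=ta$.

*Step 3: case (B).* The set $S$ is uniformly tangent to $\Sigma$. The sets $\Sigma_j$ with $j\in I':=I\cup\operatorname{supp}\alpha$ have a common constant $\ell$. Put $\rho_k=2^{-k}\varepsilon t$. We construct $\sigma^k=(x^k,p^k)\in\Sigma$, points $(x^k,p_j^k)\in\Sigma_j$ for $j\in I'$, and $\gamma^k\in\Lambda(I')$ such that
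$$r^k:=(1-|\gamma^k|)p^k+\sum\gamma_j^kp_j^k\quad\text{satisfies}\quad\|r^k\|\le\rho_k.$$

Start with $\sigma^0=t(v,w)+o(t)$, $\|p_j^0-q_j\|\le\ell\|x^0\|$ and $\gamma^0=t\alpha$. Then $r^0=t(w+q(\alpha))+o(t)$, so $\|r^0\|\le\rho_0$ for small $t$.

Given stage $k$, use (3) to find $\zeta=(v',w')\in S$ and $\beta\in\Lambda(I)$ with $|\beta|\le N$ and
$$\|r^k+\rho_k(w'+q(\beta))\|\le\rho_k/8.$$
Put $\gamma^{k+1}=\gamma^k+\rho_k\beta$, and choose the new points with
$$\|\sigma^{k+1}-\sigma^k-\rho_k\zeta\|\le\rho_k/8,\qquad\|p_j^{k+1}-p_j^k\|\le\ell\|x^{k+1}-x^k\|.$$
We have $\|\sigma^{k+1}-\sigma^k\|\le(N+1)\rho_k$ and $\sum\rho_k\le2t$. Hence $\|\sigma^k\|$, $|\gamma^k|$ and $\|p_j^k-q_j\|$ stay below $N't$, with $N'$ independent of $t,k,j$. So for small $t$, Definition 2 permits these choices at every stage. Moreover,
$$\begin{aligned}r^{k+1}={}&\big[r^k+\rho_k(w'+q(\beta))\big]+\big[p^{k+1}-p^k-\rho_kw'\big]-|\gamma^k|(p^{k+1}-p^k)\\&-\rho_k|\beta|p^{k+1}+\sum\gamma_j^k(p_j^{k+1}-p_j^k)+\rho_k\sum\beta_j(p_j^{k+1}-q_j).\end{aligned}$$
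Thus, for small $t$,
$$\|r^{k+1}\|\le\rho_k/4+N't\big((N+1)(1+\ell)+2N\big)\rho_k\le\rho_{k+1}.$$

Now $\sigma^k\to(x_t,p)\in\Sigma$, and $p_j^k\to p_j\in P(x_t,u_j)$ uniformly in $j$. Also
$$\|x_t-tv\|\le o(t)+2(N+1)\varepsilon t\le c\varepsilon t,$$
and $\gamma^k=t(\alpha+\varepsilon\beta^k)$ with $\beta^k\in\Lambda(I)$, $|\beta^k|\le2N$. By (6), the points $(1-|\gamma^k|)p+\sum\gamma_j^kp_j$ lie in $\Omega_{h(t)}(x_t)$. They tend to $0$, since their distance from $r^k$ does. If $\Omega_{h(t)}(x_t)$ is closed, we are done. Otherwise $I$ is finite by (B3), and we apply (6) to $\beta=\lim\beta^k$. □

*Proof of Theorem 1.* If the convex cone $R$ is not dense, some $\nu\ne0$ is nonnegative on it, and $(0,0,\nu)$ is a multiplier. So let $R$ be dense. Let $\mathcal C$ be the convex cone of all points
$$\big(y+\Delta(\alpha)+\tau(0,g_0)+z,\ w+q(\alpha)\big)$$
with $v\in X$, $y\in\mathcal E(v)$, $w\in\mathcal P(v)$, $\alpha\in\Lambda(J)$, $\tau\ge0$ and $z\in C$. It suffices to prove
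$$(-e,0)\notin\operatorname{cl}\mathcal C.\tag{8}$$
Indeed, separation then gives $(\lambda,\mu,\nu)$ nonnegative on $\mathcal C$ with $\langle(\lambda,\mu),e\rangle>0$. This yields (1), (2), $\lambda\in K^*$, $\mu\in M^*$ and $\langle\mu,g_0\rangle\ge0$. Since $g_0\in-M$, we get $\mu\in M_0^*$.

Apply Lemma 1 to the cone $\operatorname{gr}\mathcal P$, with $S_n=\operatorname{gr}\mathcal P\cap nB_{X\times W}$ and $J_n=\{j:\|h_j-h_0\|\le n\}$. These sets generate $R$, which contains the cone $R_0$ of any model in (i), so (Q) holds. We obtain $N$ such that every point of $B_W$ is a limit of points $w'+q(\beta)$ with
$$(v',w')\in\operatorname{gr}\mathcal P,\qquad\|(v',w')\|\le N,\qquad\|\Delta(\beta)\|\le N.\tag{9}$$

Fix $\varepsilon>0$ with $(2\kappa N+2N+3)\varepsilon\le1/2$, and suppose that (8) fails. Then there are $v,y,w,\alpha,\tau$ as above with
$$y+\Delta(\alpha)+\tau(0,g_0)\le(\varepsilon-1)e,\qquad\|w+q(\alpha)\|\le\varepsilon.$$
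Start from $(v^0,w^0,\alpha^0)=(v,w,\alpha)$. At stage $k$, add $2^{-k}\varepsilon$ times a triple $(v',w',\beta)$ from (9), chosen so that $\|w^{k+1}+q(\alpha^{k+1})\|\le2^{-k-1}\varepsilon$. Then $(v^k,w^k)\to(\bar v,\bar w)\in\operatorname{gr}\mathcal P$, and
$$\|\bar v-v\|\le2N\varepsilon,\qquad\Delta(\alpha^k)\le\Delta(\alpha)+2N\varepsilon e,\qquad\bar w+q(\alpha^k)\to0.$$

Put $\bar y=y+(2\kappa N+1)\varepsilon e$. By (ii), there is $\delta>0$ such that $h_0+t\bar y\in E(x_0+tv',u_0)+C$ for $0<t<\delta$ and $\|v'-\bar v\|<\delta$.

Take a model containing $(\bar v,\bar w)$ as in (i), and its constant $c$ from Lemma 2. Choose $\varepsilon'>0$ with $c\varepsilon'<\min\{\delta,\varepsilon\}$, and then $k$ with $\|\bar w+q(\alpha^k)\|<\varepsilon'$. Lemma 2 gives $x_t\to x_0$ with $0\in\Omega_{h(t)}(x_t)$, where
$$h(t)=h_0+t(\bar y+\Delta(\alpha^k)+c\varepsilon'e)\le\Big(f_0-\frac t2e_Y,\ (1-t\tau)g_0-\frac t2e_Z\Big).$$
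So for small $t$ there is $u_t$ such that $(x_t,u_t)$ is feasible and $F(x_t,u_t)$ meets $f_0-\operatorname{int}K$. This contradicts minimality and proves (8). □

A Slater condition turns the rule into a Kuhn–Tucker condition.

**Theorem 2.** *In the situation of Theorem 1, let $R$ be dense. Suppose there are $v\in X$, $(f',g')\in\mathcal E(v)$, $w\in\mathcal P(v)$, $j\in J$ and $\tau\ge0$ with*
$$g'+g_j-g_0+\tau g_0\in-\operatorname{int}M,\qquad w+q_j=0.$$
*Then one can take $\lambda\ne0$.*

*Proof.* Take $(\lambda,\mu)\ne0$. If $\lambda=0$, then $\mu\neq0$, and so $\langle\mu,g'+g_j-g_0\rangle<0$. This contradicts the sum of (1) and (2). □

For a linear approximation, case (A) takes a simple form.

**Corollary.** *Let $(x_0,u_0;f_0)$ be a local weak minimum, and assume (A1), (A2) and (ii)–(iv). Let $A:X\to W$ be bounded and linear. Suppose that, as $x\to x_0$,*
$$d(A(x-x_0),P(x,u_0))=o(\|x-x_0\|),\qquad d(q_j,P(x,u_j))\to0\quad(j\in J).$$
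*Then the conclusion of Theorem 1 holds with $\mathcal P=A$ in each of the following cases:*

*(a) $AX$ has finite codimension;*

*(b) $AX+Q+W_0=W$ for a finite-dimensional subspace $W_0$, and $d(q_j,P(x,u_j))=O(\|x-x_0\|^{\theta_j})$ with $\theta_j>0$. No uniformity in $j$ is required.*

*Proof.* The cone $T=\operatorname{gr}A$ is a model with $S_n=T\cap nB_{X\times W}$. In (a), take $J_n=\emptyset$. In (b), let $J_n$ consist of the $j$ with $d(q_j,P(x,u_j))\le n\|x-x_0\|^{1/n}$ for $\|x-x_0\|\le1/n$. □

**Remark 1.** Theorem 1 contains Theorem 1 of [11], read with three conventions that are implicit in its proof:

- sections are sections on whole neighborhoods;
- the Clarke derivatives $D_xF$ and $D_xG$ have domain $X$;
- its assumptions $(i_2)$ and (iii) cover every value in the conclusion, including the additional values at $u_0$.

Take $\mathcal P=D_xP(x_0,u_0;0)$ and $\mathcal E=D_xF\times D_xG$. For each section $p$ given by $(i_1)$ of [11], $T=\operatorname{gr}p'(x_0)$ is a model of type (B) with $\pi T=\mathcal P(X)$. Here $\Sigma$ and $\Sigma_j$ are graphs of sections over small closed balls, $S_n=T\cap nB_{X\times W}$ and $J_n=\emptyset$. Finite codimension gives (Q).

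Assumptions (ii) and (iii) of [11] give $\mathcal E(v)\subset D^-E(v)$ and our (iii). A closed convex process between Banach spaces with full domain is Lipschitz [2, Section 2.2], so our (ii) follows. The sum of (1) and (2) is the conclusion of [11].

**Remark 2.** Let $\dim W<\infty$. Then (i) holds for $\mathcal P=D_xP(x_0,u_0;0)$ as soon as $\operatorname{gr}P(\cdot,u_0)$ is closed and (B2) holds: take $S_n=\{0\}$ and $J_n=\emptyset$.

**Remark 3.** The constraint $G(x,u)\subset-M$ is equivalent to $\hat G(x,u)\cap(-M)\ne\emptyset$, where $\hat G(x,u)=\{z:G(x,u)\subset z-M\}$. The theorems apply to it when their assumptions hold for $\hat G$.

## 3. Examples

Throughout, $Y=Z=\mathbb R$, $K=M=\mathbb R_+$ and $G\equiv\{-1\}$, so $\mu=0$. The objective is single-valued, independent of $u$ and Fréchet differentiable at $x_0$. Thus (ii) and (iii) hold with $\mathcal E(v)=\{(F'(x_0)v,0)\}$. The family $J$ consists of all triples.

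**Example 1** (Illustration of case (A)). Consider the implicit differential inclusion problem
$$\min\varphi(x(1)),\qquad(\dot x(s),0)\in\mathcal D(s,x(s))\ \text{a.e.},\qquad x(0)=0,\quad\psi(x(1))=0.$$
For implicit systems with Lipschitz data, see [5]. Here $\mathcal D:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n\times\mathbb R^k$ has closed graph, bounded range and nonempty convex values. Let $x_0$ be a local minimizer in $W^{1,\infty}$. Let $\varphi:\mathbb R^n\to\mathbb R$ and $\psi:\mathbb R^n\to\mathbb R^l$ be continuous, with derivatives $\varphi',\psi'$ at $x_0(1)$. Assume the following, uniformly for $s$ outside a null set:

(a) $\sup\{d(\rho,\mathcal D(s,x_0(s)+\xi)):\rho\in\mathcal D(s,x_0(s))\}\to0$ as $\xi\to0$;

(b) $d\big((\dot x_0(s)+A_1(s)\xi,A_2(s)\xi),\mathcal D(s,x_0(s)+\xi)\big)=o(|\xi|)$ for some bounded measurable matrices $A_1,A_2$;

(c) the projection of $\mathcal D(s,x_0(s))$ to $\mathbb R^k$ contains $rB_{\mathbb R^k}$, for a fixed $r>0$.

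Let $U$ be a singleton. Let $X$ be the space of Lipschitz arcs starting at $0$, identified with $L^\infty_n$ through $x\mapsto\dot x$. Put $W=L_n^\infty\times L_k^\infty\times\mathbb R^l$, $F(x)=\varphi(x(1))$, and
$$P(x)=\{(\rho_1-\dot x,\rho_2,\psi(x(1))):\rho\text{ is a measurable selection of }\mathcal D(\cdot,x(\cdot))\},$$
$$\mathcal Pv=(A_1v-\dot v,\ A_2v,\ \psi'v(1)).$$

The values of $P$ are convex, which gives (iv). Bounded sets are weak\* metrizable, and weak\* convergent sequences in $X$ converge uniformly. Under our assumptions on $\mathcal D$, weak $L^1$ limits of selections along uniformly convergent arcs are selections along the limit arc [1, Section 1.4]. This gives (A2). Taking nearest points in (b) and (a) gives (A3) and (A4) for $T=\operatorname{gr}\mathcal P$, with $S_i=T\cap iB_{X\times W}$ and $J_i=J$.

By (c), $\mathcal D(\cdot,x_0(\cdot))$ has measurable selections $(\dot x_0+rb_i^\pm,\pm r\mathbf e_i)$, where $\mathbf e_i$ is the standard basis of $\mathbb R^k$. Put
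$$b(s,\eta)=\sum_i\big(\max\{\eta_i,0\}b_i^+(s)+\max\{-\eta_i,0\}b_i^-(s)\big).$$
By convexity, $(b(\cdot,\eta),\eta,0)\in Q$ for all $\eta\in L_k^\infty$. Given $(w_1,w_2)$, solve the Lipschitz equation
$$\dot v=A_1v+b(s,w_2-A_2v)-w_1,\qquad v(0)=0.$$
For $\eta=w_2-A_2v$, the first two components of $\mathcal Pv+(b(\cdot,\eta),\eta,0)$ are $(w_1,w_2)$. Hence $R+\mathbb R^l=W$, and (Q) holds.

Theorem 1 gives $\lambda\ge0$ and $\nu=(\nu_1,\nu_2,\nu_3)$. Here $(\lambda,\nu_3)\ne0$, since otherwise $\nu\ge0$ on $R+\mathbb R^l=W$. By (1), $|\langle\nu_1,\dot v\rangle|\le\text{const}\,\|\dot v\|_{L^1}$, so $\nu_1$ has a density $p\in L_n^\infty$. Since $\nu\ge0$ at $(b(\cdot,\pm\eta),\pm\eta,0)$, the functional $\nu_2$ is also $L^1$-bounded, with a density $m\in L_k^\infty$. Now (1) and (2) give, for almost every $s$,
$$p(s)=\lambda\varphi'^{\top}+\psi'^{\top}\nu_3+\int_s^1(A_1^\top p+A_2^\top m)\,d\tau,$$
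$$p(s)\cdot\dot x_0(s)=\min\{p(s)\cdot\rho_1+m(s)\cdot\rho_2:\rho\in\mathcal D(s,x_0(s))\}.$$

Conditions (a)–(c) allow, for instance, $x_0=0$, $A_1=A_2=0$ and
$$\mathcal D(x)=\big(\min\{x^2,1\}\operatorname{Sgn}\sin(1/x)\big)\times[-1,1],\qquad\mathcal D(0)=\{0\}\times[-1,1],$$
where $\operatorname{Sgn}0=[-1,1]$. Then $P$ has no continuous section on any neighborhood of $x_0$, and $\mathcal P(X)$ has infinite codimension.

**Example 2** (Condition (Q) cannot be omitted). Let $X=\mathbb R$, $W=l_2$, and let $U$ be a singleton. Put
$$F(x)=x,\qquad P(x)=\{w:|w_i|\le1/i\text{ for all }i\}+x\,(i^{-2/3})_{i\ge1}.$$
Only $x=0$ is feasible. The map $P$ is Lipschitz, and its graph is closed and convex with tangent cone $T=\mathbb R\times l_2$ at the origin. With $\operatorname{gr}\mathcal P=T$, $S_n=\{0\}$ and $J_n=\emptyset$, all assumptions of both cases hold except (Q). Yet (1) forces $\lambda=0$ and $\nu=0$. So the sections in [11] cannot simply be deleted, even if the Clarke derivative is onto.

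**Example 3** (The topology in (A) and the Lipschitz condition in (B)). Let $W_1$ be a Banach space, $\phi:W_1\to B_{W_1}$ a map without fixed points, and $k\ge3$. Take $X=W=\mathbb R\times W_1$, $U=[0,1]$ and $(x_0,u_0)=(0,0)$. For $x=(s,\xi)$, put
$$F(x)=-s,\qquad P(x,u)=(1-u)x-u(1,\theta(x)),$$
where $\theta(x)=s^{k-1}\phi(\xi/s^k)$ for $s>0$ and $\theta(x)=0$ otherwise.

A feasible pair with $u>0$ would have $s=u/(1-u)>0$ and $\xi/s^k=\phi(\xi/s^k)$. So only $(0,0)$ is feasible. Let $\mathcal P$ be the identity, $T$ its graph, $S_n=T\cap nB_{X\times W}$ and $J_n=\emptyset$. Then (iv), (Q), (A3), (A4), (B1) and (B3) hold. But (1) gives $\nu=(\lambda,0)$, and (2) at $u=1$ gives $\lambda\le0$. Hence there is no multiplier. We make two choices of $\phi$.

(a) Let $W_1=l_2$. Take the Kakutani-type map $\phi(\xi)=(1-\|\xi\|,\xi_1,\xi_2,\dots)$ on the unit ball, extended by radial retraction. It is $2$-Lipschitz and has no fixed point. For $0<s\le1$,
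$$\|\theta(s,\xi)-\theta(s,\xi')\|\le2\min\{s^{k-1},\|\xi-\xi'\|/s\}\le2\|\xi-\xi'\|^{1-1/k}.$$
Also $\theta$ is Lipschitz in $s\le1$, because $s\mapsto\phi(\xi/s^k)$ has speed at most $2k/s$. So norm closedness does not suffice in (A2), and no Hölder exponent below $1$ suffices in (B2).

(b) Let $W_1$ be any separable nonreflexive space. We adapt a classical construction (cf. [6]). By James's theorem, some $f\in W_1^*$ of norm one satisfies $f<1$ on $B_{W_1}$. Choose a polygonal path $\gamma:[0,1)\to B_{W_1}$ with $f(\gamma(\tau))=\tau$. Its range is weakly closed, because any weak limit $\xi$ of its points has $f(\xi)<1$ and hence equals $\gamma(f(\xi))$.

The weak topology is regular and Lindelöf, hence normal. By Tietze's theorem, the restriction of $f$ to the path has a weakly continuous extension $\chi:W_1\to[0,1)$. The map $\phi=\gamma((1+\chi)/2)$ is weakly continuous and has no fixed point. Since $U$ is compact, the sets in (A2) are weakly closed. Thus the analogue of case (A) for the weak topology, which is valid in reflexive spaces, fails for every such $W_1$.

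## 4. Final remarks

Case (A) asks for the inner approximation (A3), not just Clarke tangency. Bressan's example [4] shows that Clarke cones and topological approximations cannot be freely combined, even in $\mathbb R^4$. If the set $\Sigma$ in (B1) is pseudo-Lipschitz at $(x_0,0)$, however, then (A3) follows directly from Definition 2, and the Clarke cone can be used in case (A) as well.

We have kept exact convexlikeness throughout. The weak and approximate convexlikeness of Theorems 1′ and 3 of [11] are not treated here.
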